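# The Cost of Lifting in Relational MDPs with Exogenous Events and Additive Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The template method of Joshi et al. computes a symbolic lower bound on the value of a *service domain*, a relational MDP with independent object-centered events and averaged rewards. Under the assumptions of their analysis, we ask how much better any lifted solution can be. We allow every value function or policy expressible with $k$ logical variables and arbitrary counting, and measure the worst error over states with $n$ objects.

In *local* domains, where an action affects the rewards of only the objects it names, the template method has worst-case error $\tilde\Theta(1/n)$. We show that $k\ge C\log n$ variables achieve $\tilde O(1/(kn))$. This is essentially optimal: for every $\epsilon>0$, some local domain with stochastic actions forces error $\Omega(1/(k^{1+\epsilon}n))$ for all $k$ up to order $n/\log^2 n$. For general service domains the corresponding bounds are $\tilde O(k^{-3/2}n^{-1/2})$ and, for $k$ up to order $n^{1/3}$, $\Omega(k^{-5/2-\epsilon}n^{-1/2})$. In both classes, polynomially many variables are necessary and sufficient to improve the template method's worst-case exponent of $n$. The upper bounds concern expressive power, not running time.

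## 1 Introduction

A relational MDP describes a family of planning problems, and symbolic dynamic programming [2] aims to solve the whole family without naming its objects. This is difficult when every object can change on its own. In inventory control (IC), for example, a truck restocks one shop while customers arrive independently at all of them. Joshi et al. [12] call such problems service domains. Their template method regresses the value function through the event at one generic object, and under four assumptions it gives a monotonic lower bound on the optimal value. They do not bound its error. A natural way to improve it is to add counting, as in the work of Sanner and Boutilier [17] and the generalized lifted inference of Khardon and Sanner [14].

The limits of counting with few variables have been studied in deterministic planning [18, 11, 5]. The closest result is by Khandelwal and Sheth [13]. For every $k$, they use the construction of Cai, Fürer and Immerman [3] to obtain states that $k$ variables cannot distinguish and whose optimal plan lengths differ by one. Such examples say little about discounted values: without exogenous events, $k$ variables always give error exponentially small in $k$ (Section 2). In finite model theory, Eickmeyer and Grohe [7] showed that a random relation can break the symmetry of the same construction. Our lower bounds use exogenous events in that role.

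In this paper we bound the error of the best $k$-variable solution from both sides. The table shows the worst case over domains, with logarithmic factors omitted. Local domains include IC.

| | Template method | Achievable, for $k\ge C\log n$ | Unavoidable in some domain |
|---|---|---|---|
| Local domains | $n^{-1}$ | $k^{-1}n^{-1}$ | $k^{-1-\epsilon}n^{-1}$, if $k\log^2k\le cn$ |
| All service domains | $n^{-1/2}$ | $k^{-3/2}n^{-1/2}$ | $k^{-5/2-\epsilon}n^{-1/2}$, if $k^3\le cn$ |

Our first contribution is the upper bound. It rests on a *smoothed backup*, which computes each maximum by a short sequence of polynomial operations and slightly shuffles the exogenous outcomes after each one. A rate of $1/k$ also appears in the theorem of Feldman and Vondrák [8] on approximating maxima of nonnegative linear functions by polynomials of degree $k$. We need more than low degree, because the approximation must be determined by what $k$ variables can see.

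Our second contribution is the lower bound, which holds for both value functions and policies. It uses one fixed domain with stochastic agent actions for each $\epsilon$. For local domains it matches the exponents of the upper bound. For general domains we do not determine the exponent of $k$.

## 2 Preliminaries: Service Domains and Lifted Solutions

**Service Domains:** We use the model of [12]. A state is a finite interpretation of a fixed function-free signature. Each action has finitely many variants. The probability of a variant, and the truth value of each atom after it, are given by quantifier-free expressions that introduce no new variables. Some unary predicates are *special*. Throughout, a service domain satisfies the assumptions of [12]:

- **A1.** After each agent action, an exogenous action $E(y)$ is applied independently to every object $y$.
- **A2.** $E(y)$ changes only special atoms of $y$.
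- **A3.** In the dynamics, special atoms of $y$ influence only the variant of $E(y)$ and the next values of special atoms of $y$.
- **A4.** The reward is $\max_x \operatorname{avg}_y r(x,y)$, where $r\ge0$ is quantifier-free and applies special predicates only to $y$.

A domain is *local* if $x$ is empty and, unless $y$ is one of its parameters, an agent action changes no special atom of $y$ and no atom occurring in $r(y)$ or in the description of $E(y)$.

We write $\gamma$ for the discount factor, $T$ for the Bellman backup, and $V^*,Q^*$ for the optimal values. Constants may depend on the domain, including $\gamma$.

**Solutions with $k$ Variables:** Consider pairs $(s,\bar u)$, where $\bar u$ is a tuple of at most $k$ objects of state $s$. Let $\equiv_k$ be the largest relation such that $(s,\bar u)\equiv_k(s',\bar u')$ implies:

- (i) The tuples satisfy the same atoms, including equalities and atoms with constants.
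- (ii) The pairs stay related when entries are deleted or reordered in the same way on both sides.
- (iii) If $|\bar u|<k$, some bijection $\beta$ between the object sets satisfies $(s,\bar uy)\equiv_k(s',\bar u'\beta(y))$ for all $y$.

This is equivalence in $k$-variable counting logic [10]. A function is *$k$-invariant* if it is constant on equivalence classes. By (iii), applying any aggregation to the multiset of values over one variable preserves invariance. Thus every generalized first order decision diagram (GFODD) with $k$ variables is $k$-invariant. So is every nested expression that reuses $k$ variable names, whatever its size, aggregations and dependence on $n$. Conversely, for fixed $n$, every $k$-invariant function is a case statement over $k$-variable counting formulas.

A stationary randomized policy is $k$-invariant if the probability of $A(\bar u)$ is a $k$-invariant function of $(s,\bar u)$. Taking maxima over states with $n$ objects and infima over $k$-invariant $V$ and $\pi$, define
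$$e_{\rm val}(k,n)=\inf_V\max_s|V^*(s)-V(s)|,\qquad e_{\rm pol}(k,n)=\inf_\pi\max_s\,(V^*(s)-V^\pi(s)).$$

**The Game Tree:** For the upper bounds, scale rewards so that $r\le(1-\gamma)/4$. Fix a start state $s$ and a horizon $h=O(\log n)$ with $\gamma^h\le n^{-3}$.

A *move* $a$ is a ground action together with a value for the reward variables $x$. There are $N=n^{O(1)}$ moves. A *history* $\tau$ is a sequence of at most $h$ moves, each followed by a variant. It consists of a *label*, listing templates and variants, and a tuple of at most $\ell=O(\log n)$ objects.

We generate the exogenous variants from independent, identically distributed variables $\omega_{y,i}$, one for each object and step. Finitely many values suffice, since only finitely many choice distributions occur. Let $\omega_y=(\omega_{y,1},\dots,\omega_{y,h})$, and let $\Pi_i$ be conditional expectation given the noise of the first $i$ steps.

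By A1–A4, the discounted payoff of a complete history has the form
$$W_\tau(\omega)=\operatorname{avg}_y w_{\tau,y}(\omega_y),\qquad 0\le w_{\tau,y}\le 1/4 .$$
Regression introduces no variables, so the function $w_{\tau,y}$ is determined by the label and the atoms that $(\tau,y)$ satisfies in $s$. Likewise, the variant probability $\Pr(j\mid\tau a)$ is determined by the label and atoms of $\tau a$, and it does not depend on $\omega$.

Put $F_\tau[W]=W_\tau$ for complete $\tau$. For $\tau$ of length $i<h$, put
$$F_{\tau a}[W]=\Pi_i\sum_j\Pr(j\mid\tau a)F_{\tau aj}[W],\qquad F_\tau[W]=\max_aF_{\tau a}[W].\tag{1}$$
By backward induction, $F_\tau[W]$ is the reward already collected plus $\gamma^i$ times the optimal $(h-i)$-step value of the current state. Hence $F_\emptyset[W]$ is within $n^{-3}$ of $V^*(s)$. For a first move $a$, maximizing $F_a[W]$ over its reward variables gives $Q^*$ to the same accuracy. Induction also shows that, at the root and at first moves,
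$$|F[W]-F[W']|\le\mathbb E\max_\tau|W_\tau-W'_\tau|.\tag{2}$$

Without exogenous events, (1) is an expression with $O(h)$ variables for any horizon $h$. In that case $k$ variables give error $\gamma^{\Omega(k)}$.

**The Template Method:** The following routine estimate is our baseline.

**Observation 1.** *Without approximate reductions, iteration $h-1$ of the template method equals $F_\emptyset[\mathbb EW]$. It is $O(\log n)$-invariant. Its error is $O(\log n/\sqrt n)$, and $O(\log n/n)$ in local domains.*

*Proof.* The exogenous step of the method takes the exact expectation for each fixed assignment to the max variables. The agent step adds variables for a move and keeps a separate copy of the old variables for each variant. Assignments therefore describe exactly the plans that branch on agent variants but not on $\omega$. The best such plan has value $F_\emptyset[\mathbb EW]$, which (1) expresses with $O(h)$ variables.

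The first error bound follows from (2) and Hoeffding's inequality over $e^{O(\log^2n)}$ histories. In a local domain, every $W_\tau$ is within $\ell/n$ of the payoff $W^0$ obtained by applying only exogenous actions. Both values are then within $\ell/n$ of $\mathbb EW^0$. ∎

## 3 Approximation with $k$ Variables

We show that equivalent first moves have nearly equal values. Let $k\ge C\log n$ for a large constant $C$. We may assume that $n$ is large and $k\le2n$, since otherwise equivalent first moves are related by an isomorphism. Fix first moves $a,a'$ with the same template and $(s,a)\equiv_k(s',a')$.

We first set aside a tuple $Y$ of $\lfloor k/4\rfloor$ objects. By (iii), some $Y'$ satisfies $(s,aY)\equiv_k(s',a'Y')$. The *type* of a tuple $\bar u$ is the class of $(s,Y\bar u)$, or of $(s',Y'\bar u)$ in the second state. Each type of single objects is equally frequent in the two states. We can thus identify both object sets with $[n]$ so that every object has the same type in both.

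Call a class of objects of one type a *block*. Let $G$ be the group of block-preserving permutations. It acts on $L^2(\omega)$ by operators $U_g$ that permute the sequences $\omega_y$.

**Lemma 1.** *One can choose $Y$ so that, in both states, there are $G$-invariant functions $\bar W_\tau$ with $\mathbb E\max_\tau|W_\tau-\bar W_\tau|\le\sigma$. Here $\sigma=O(\log^2n/\sqrt{kn})$ in general, and $\sigma=O(\log n/n)$ in local domains.*

Full proofs of all lemmas are in the appendix.

### 3.1 The Smoothed Backup

We shuffle the noise by random transpositions within blocks $B$. For $t>0$, define
$$L=\sum_B\frac2{|B|}\sum_{\{y,z\}\subseteq B}(I-U_{(yz)}),\qquad S=e^{-tL}.$$
The operator $S$ is self-adjoint and is an average of the $U_g$. It commutes with every $U_g$ and every $\Pi_i$.

Let $p=\lceil\log_2(Nn^4)\rceil$, $\kappa=1/(p+1)$ and $J=\lceil4(p+1)\ln n\rceil$. Start with $\Phi_\tau=SW_\tau$ for complete histories. For $\tau$ of length $i<h$, replace (1) by two steps, in which $a$ and $b$ range over moves.

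1. **Expectation:** Set $\Phi_{\tau a}=S\,\Pi_i\sum_j\Pr(j\mid\tau a)\Phi_{\tau aj}$.
2. **Maximization:** Start with $u=0$ and $x_a=\Phi_{\tau a}$. For $j=0,\dots,J-1$, write $\phi=\kappa\sum_bx_b^p$ and update simultaneously
$$u\leftarrow S\big[u+(1-\kappa)^j\phi\big],\qquad x_a\leftarrow S\left[\frac{x_a-\phi\cdot(1-(1-x_a)^p)}{1-\kappa}\right].$$
Return $\Phi_\tau=u$.

Each round of Step 2 moves a little of the maximum into $u$, rescales the remainder, and smooths. We stop at the first moves, where $\Phi_a$ is a number. The computation has $D=O(hJ)=O(\log^3n)$ *layers*, each with one application of $S$.

**Lemma 2.** *Every function in a layer equals $Sf$ for some $0\le f\le1$. For each first move, $|\Phi_a-F_a[W]|\le4Dt\sigma+n^{-3}$.*

The reason is that convexity lets us move all the smoothing to the payoffs, where its effect is linear in $t$.

**Lemma 3.** *If $t=C'\log^{12}n/k$ for a large constant $C'$, then $\Phi_a$ in $s$ and $\Phi_{a'}$ in $s'$ differ by at most $n^{-3}$.*

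Here the idea is to replace each function by the operator that multiplies by it. For smoothed functions, these operators can be restricted to the low eigenvalues of $L$ with negligible loss. The restrictions are matrices indexed by tuples of at most $k/8$ objects, and $k$ variables suffice to multiply such matrices. Combining the lemmas, we have:

**Theorem 1.** *For every service domain satisfying A1–A4 there is a constant $C$ such that, for $n\ge2$ and $k\ge C\log n$, both $e_{\rm val}(k,n)$ and $e_{\rm pol}(k,n)$ are*
$$O\!\left(\frac{\log^{17}n}{k^{3/2}\,n^{1/2}}\right),\qquad\text{and}\qquad O\!\left(\frac{\log^{16}n}{kn}\right)\ \text{if the domain is local.}$$
*The value bound is attained by a $k$-invariant $V$ satisfying $V\le T[V]\le V^*$.*

*Proof.* By Lemmas 1–3, equivalent first moves differ in value by $O(Dt\sigma+n^{-3})$, which is the stated order. Property (iii) lets us match the reward variables. So the $Q^*$ values of equivalent state-action pairs differ by at most some $\delta$ of this order.

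Let $\underline Q$ be the minimum of $Q^*$ over each class. It is $k$-invariant, and $Q^*-\delta\le\underline Q\le Q^*$. Choosing uniformly among its maximizers is a $k$-invariant policy with loss at most $\delta/(1-\gamma)$.

Finally, let $V$ be the maximum of $\underline Q$ over actions, minus $\gamma\delta/(1-\gamma)$. Then $V^*-\delta/(1-\gamma)\le V\le V^*$, and hence
$$V^*\ge T[V]\ge V^*-\gamma\delta/(1-\gamma)\ge V.\qquad∎$$

## 4 Lower Bounds for Lifted Solutions

We construct a domain whose states encode games against chance. The exogenous events choose an assignment to the edges of a graph, and the agent is paid for reporting it. One start position permits a truthful report, while the other forces a false one. With $k$ variables the two positions look the same.

**The Domains:** Given $\gamma$ and $\epsilon$, choose a multiple $b$ of 6 with $\log_b(1/\gamma)\le\epsilon/2$.

The special predicates are $fresh$ and $bit$. If $fresh(y)$ holds, $E(y)$ sets $bit(y)$ by a fair coin and clears $fresh(y)$. Otherwise it does nothing. The reward is the fraction of objects $y$ satisfying $bet_{bit(y)}(y)$. The predicates $move$, $next_1,\dots,next_b$, $test_0$ and $test_1$ are static. There are two agent actions.

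- $play(u,v)$ has $b$ equally likely variants. Variant $j$ sets
$$at(w)\leftarrow at(u)\wedge move(u,v)\wedge next_j(v,w).$$
- $stake(u,z)$ empties $at$ and, for $c=0,1$, sets
$$bet_c(y)\leftarrow bet_c(y)\vee\big(at(u)\wedge test_c(u,y)\wedge y=z\big).$$

This domain satisfies A1–A4 and is local. The *dense* domain omits the condition $y=z$ and also satisfies A1–A4. In both, an illegal action empties $at$ and ends the game.

**The Instances:** Cubic graphs with edge expansion at least an absolute constant exist for all large even orders [1]. Take such a graph $H$ with $K=\Theta(k)$ vertices, where $K$ is a power of $b$. Cutting $H$ into components of at most $K/2$ vertices requires $\Omega(K)$ edges. We can therefore choose $K$ so that deleting any $3k$ edges leaves a *giant* component, with more than $K/2$ vertices.

Each edge $e$ has a *gadget*, specified below. It is a game on its own objects, with entry positions $(e,0)$ and $(e,1)$ and an automorphism of order two that exchanges them.

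Place the vertices of $H$ at the leaves of a complete $b$-ary tree. Every tree node $X$ has positions $(X,0)$ and $(X,1)$. As in a sum-check protocol [15], the agent repeatedly splits a claimed sum. All sums of bits are modulo 2.

1. For $c=0,1$, a start position $o_c$ has one move, which always leads to $(\text{root},c)$.
2. At $(X,c)$ with $X$ internal, the moves are $(X,c_1,\dots,c_b)$ with $\sum_jc_j=c$. Variant $j$ leads to $(X_j,c_j)$, where $X_j$ is the $j$th child.
3. At a leaf position $(v,c)$, the moves are $(v,\alpha)$, where $\alpha$ assigns bits with sum $c$ to the three edges at $v$. For each of these edges $e$, a fixed third of the variants lead to $(e,\alpha_e)$.

Positions and moves are objects, and isolated objects bring the total to $n$. Initially all objects are fresh, all bits are 0, and there are no bets. In state $s_c$, only $o_c$ satisfies $at$. In state $s_{01}$, both start positions do.

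**Lemma 4.** *We have $s_0\equiv_ks_1$, and the two legal first actions in $s_{01}$ have $\equiv_k$-equivalent parameters.*

**The Value Gap:** In our gadgets only terminal positions have tests, and all of them are reached after the same number $h_0$ of plays. The bits are drawn after the first play, before the agent has any further choice.

Given the bits, let $\mathrm{val}(e,a)$ be the optimal expected number of correct bets from $(e,a)$. Let $\mu_e=|\mathrm{val}(e,0)-\mathrm{val}(e,1)|$. A strategy in the tree from $(\text{root},c)$ amounts to a choice of bits $\alpha_{v,e}$, one for each incident vertex and edge, with total sum $c$. Every such choice is possible, and it earns
$$\frac1{3K}\sum_v\sum_{e\ni v}\mathrm{val}(e,\alpha_{v,e}).$$

For $c=0$ the agent can use the same best entry at both ends of every edge, because each edge then contributes an even sum. For $c=1$ some edge must receive different bits at its two ends. Correct bets pay from time $h_0+1$ onward, so
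$$\mathrm{gap}:=V^*(s_0)-V^*(s_1)\ \ge\ \frac{\gamma^{h_0+1}}{3Kn}\,\mathbb E\min_e\mu_e.\tag{3}$$

By Lemma 4, $e_{\rm val}\ge\mathrm{gap}/2$. In $s_{01}$, an invariant policy plays from $o_0$ with probability at most $1/2$, and every other action is worth at most $V^*(s_1)$. Thus $e_{\rm pol}\ge\mathrm{gap}/2$ as well. It remains to choose gadgets with large margins $\mu_e$.

**Theorem 2.** *For every $\gamma\in(0,1)$ and $\epsilon>0$ there is $c>0$ such that, for all $k\ge2$, both $e_{\rm val}(k,n)$ and $e_{\rm pol}(k,n)$ are at least*

*(a) $c\,k^{-1-\epsilon}n^{-1}$ in the local domain above, whenever $k\log^2k\le cn$;*

*(b) $c\,k^{-5/2-\epsilon}n^{-1/2}$ in the dense domain, whenever $k^3\le cn$.*

*Proof.* (a) Let $m$ be the least power of $b$ with $2^m\ge3K$. The gadget has $m$ pairs of objects $(y_{j,0},y_{j,1})$. From $(e,a)$ the game proceeds as follows.

1. The agent names $i\in[m]$.
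2. Chance draws $j\in[m]$ uniformly, over $\log_bm$ plays.
3. The agent names bits $(\beta_0,\beta_1)$. They must be equal if $j<i$, must be $(1,0)$ if $j=i$, and are unrestricted if $j>i$.
4. Chance draws $f\in\{0,1\}$, and the terminal position tests $bit(y_{j,a+f})=\beta_f$.

The two game trees use $O(m^2)$ objects. The required automorphism exchanges the trees and the two members of every pair.

Suppose some pair has unequal bits. Let $i$ be the first such pair, with $bit(y_{i,a})=1$. Then $\mathrm{val}(e,a)=1$. From the other entry, every strategy fails at least one of the $2m$ equally likely tests. Hence $\mu_e\ge1/(2m)$. This holds for all $3K/2$ edges with probability at least $1-(3K/2)2^{-m}\ge1/2$.

Since $h_0=\log_b(Km)+3$, inequality (3) gives $\mathrm{gap}=\Omega((Km)^{-1-\epsilon/2}/n)$. Finally, $Km=O(k\log k)$, and the instance needs $O(k\log^2k)$ objects.

(b) The entries are now terminal. Each tests $bit=1$ on its own set of $m=\lfloor n/(6K)\rfloor$ objects, and the automorphism exchanges these sets. Thus $\mu_e$ is the absolute difference of two independent $\mathrm{Binomial}(m,1/2)$ variables.

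Each binomial value has probability at most $m^{-1/2}$. Put $u=\sqrt m/(9K)$, which is at least 1 when $c$ is small. Then
$$\Pr(\mu_e\le u)\le(2u+1)/\sqrt m\le1/(3K).$$
A union bound gives $\mathbb E\min_e\mu_e\ge u/2$. With $h_0=\log_bK+2$, inequality (3) gives $\mathrm{gap}=\Omega(K^{-5/2-\epsilon/2}n^{-1/2})$. ∎

**Relation to the Template Method:** A plan that ignores the exogenous events wins each bet with probability $1/2$. Every iterate of the template method therefore gives $s_0$ and $s_1$ the same value. Taking $k=2$ in the construction shows that its error is $\Omega(1/n)$ in the local domain and $\Omega(n^{-1/2})$ in the dense one. So Observation 1 is tight up to logarithmic factors.

## 5 Conclusions

Under A1–A4, no representation with $n^{o(1)}$ variables improves the worst-case exponent of the template method, even with unrestricted counting. With $k=n^\alpha$ variables, $0<\alpha<1$, the exponent does improve. For local domains, the best error exponent valid across the class is exactly $1+\alpha$. For general service domains it lies between $\frac12+\frac32\alpha$ and $\min\{\frac12+\frac52\alpha,\,1+\alpha\}$, and we have not closed this gap.

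Two further questions remain. Theorem 1 gives neither a small diagram nor a fast algorithm, and it would be useful to approach its accuracy efficiently. Theorem 2 uses stochastic agent actions, so domains with deterministic actions, such as IC itself, may admit better rates.

# Appendix

Let $P_\lambda$ project onto the eigenspaces of $L$ with eigenvalue at most $\lambda$. In particular, $P_0$ averages over $G$. Let $M_f$ denote multiplication by $f$. Operator norms are taken on $L^2(\omega)$.

## A Proof of Lemma 1 (Payoffs Are Nearly Symmetric)

In a local domain, take any $Y$ and let $\bar W_\tau=W^0$, as in Observation 1. The function that $y$ contributes to $W^0$ depends only on the atoms of $y$, so $W^0$ is $G$-invariant.

In general we use an ε-net argument [9]. Say that tuples $\bar u,\bar v$ *agree at* $y$ if $(\bar u,y)$ and $(\bar v,y)$ satisfy the same atoms. Put $\rho=4\ell\ln n/|Y|$. We require:

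> (∗) Any two tuples of equal length at most $\ell$ that agree at every member of $Y$ agree at all but $\rho n$ objects.

Draw the entries of $Y$ independently and uniformly. A pair that disagrees at more than $\rho n$ objects agrees on $Y$ with probability at most $n^{-4\ell}$. There are fewer than $n^{4\ell}$ pairs, so some $Y$ satisfies (∗). This is a counting statement with $|Y|+2\ell+1\le k$ variables, so $Y'$ satisfies it too.

Work in either state. Let $\bar w_{\tau,y}$ be the average of $w_{\tau',y}$ over histories $\tau'$ that have the label of $\tau$ and agree with $\tau$ on $Y$. If $y$ and $z$ share a block, iterating (iii) gives a bijection $\tau'\mapsto\tau''$ such that $(Y,y,\tau')$ and $(Y,z,\tau'')$ satisfy the same atoms. This bijection preserves the set being averaged over, and $w_{\tau',y}=w_{\tau'',z}$. Hence $\bar w_{\tau,y}=\bar w_{\tau,z}$, and $\operatorname{avg}_y\bar w_{\tau,y}(\omega_y)$ is $G$-invariant.

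Let $Z_\tau$ be $W_\tau$ minus this invariant function. By (∗),
$$\sum_y\|w_{\tau,y}-\bar w_{\tau,y}\|_\infty^2\le\sum_y\|w_{\tau,y}-\bar w_{\tau,y}\|_\infty\le\rho n .$$
The terms of $Z_\tau$ are independent. Hoeffding's inequality over $e^{O(\log^2n)}$ histories gives
$$\mathbb E\max_\tau|Z_\tau-\mathbb EZ_\tau|=O\Big(\sqrt{\rho\log^2n/n}\Big)=O\big(\log^2n/\sqrt{kn}\big).$$
Take $\bar W_\tau=W_\tau-Z_\tau+\mathbb EZ_\tau$. ∎

## B Proof of Lemma 2 (Accuracy of the Smoothed Backup)

We first show that, for inputs $0\le\Phi_{\tau a}\le1/2$, Step 2 satisfies
$$\max_aS^J\Phi_{\tau a}-n^{-4}\ \le\ \Phi_\tau\ \le\ S^J\max_a\Phi_{\tau a}+n^{-4}.\tag{4}$$

At every $\omega$, the vector $x=(x_a)$ remains nonnegative with $\|x\|_p\le1$. This holds initially because $N2^{-p}\le1$. Suppose it holds, and write $\xi=\|x\|_p$, so that $\phi=\kappa\xi^p\le\kappa$. Since $x_a\le1-(1-x_a)^p\le px_a$, the numerator of the update lies between $0$ and $(1-\phi)x_a$. Its $p$-norm is therefore at most $\xi-\kappa\xi^{p+1}$. This expression increases on $[0,1]$, so it is at most $1-\kappa$. Averaging by $S$ preserves the convex constraint. The bracket in the update of $u$ lies between $0$ and $\kappa\sum_j(1-\kappa)^j\le1$. Thus all brackets take values in $[0,1]$.

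Before round $j$, put $v_a=u+(1-\kappa)^jx_a$. The round replaces $v_a$ by
$$v_a'=S\big[u+(1-\kappa)^j\psi(x_a)\big],\qquad\psi(z)=z+\phi\cdot(1-z)^p .$$
The function $\psi$ is nondecreasing on $[0,1]$ because $p\phi\le1$. With $x^*=\max_ax_a$,
$$x_a\le\psi(x_a)\le\psi(x^*)\le x^*+N\big(x^*(1-x^*)\big)^p\le x^*+N4^{-p}.$$
Hence $Sv_a\le v_a'\le S\max_bv_b+N4^{-p}$. Initially $v_a=\Phi_{\tau a}$, and at the end $0\le v_a-u\le(1-\kappa)^J\le n^{-4}$. Since $JN4^{-p}\le n^{-4}$, inequality (4) follows.

Next, $S$ commutes with $\Pi_i$, and $S\max_af_a\ge\max_aSf_a$. Therefore $SF_\nu[W']\ge F_\nu[SW']$ for all payoffs $W'$ and all nodes $\nu$ of the game tree. Combining this with (4), induction gives, for a node $\nu$ computed in layer $l$,
$$F_\nu[S^lW]-hn^{-4}\ \le\ \Phi_\nu\ \le\ S^lF_\nu[W]+hn^{-4},\tag{5}$$
where each maximization contributes $n^{-4}$ to the error. The right side is at most $1/2$, which justifies each use of (4). It also proves the first claim of the lemma for Step 1.

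For a first move, $F_a[W]$ is constant, so $S^DF_a[W]=F_a[W]$. To bound the left side of (5), note that a function $f$ of a single $\omega_y$ satisfies $Lf=2(f-P_0f)$. Hence
$$S^DW_\tau-W_\tau=(1-e^{-2Dt})(P_0W_\tau-W_\tau).$$
The projection $P_0$ fixes $\bar W_\tau$ and is an average of measure-preserving maps. Lemma 1 thus gives $\mathbb E\max_\tau|P_0W_\tau-W_\tau|\le2\sigma$. By (2), $|F_a[S^DW]-F_a[W]|\le4Dt\sigma$. ∎

## C Preparation for Proof of Lemma 3 (The Low Eigenspaces)

The first proposition says that multiplying by a smoothed function raises eigenvalues only slightly.

**Proposition 1.** *If $|f|\le1$ and $0\le\lambda<\lambda+\Delta\le d$, then*
$$\|(I-P_{\lambda+\Delta})\,M_{Sf}\,P_\lambda\|\le\zeta:=2\exp\big(-t\Delta^2/(8d)\big).$$

*Proof.* Take unit vectors $u$ and $v$ in the ranges of $P_\lambda$ and $I-P_{\lambda+\Delta}$. Let $g_1,\dots,g_m$ be independent random elements of $G$ with $\mathbb EU_{g_i}=e^{-tL/m}$. Put $\tilde u=U_{g_1}\cdots U_{g_m}u$, a function of $(\omega,g_1,\dots,g_m)$, and define $\tilde v$ with the same $g_i$. Then
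$$\langle v,(Sf)u\rangle=\langle f,S(uv)\rangle=\mathbb E[f\tilde u\tilde v].$$

Use the Efron–Stein decomposition [6] in $g_1,\dots,g_m$. It writes $\tilde u=\sum_{A\subseteq[m]}\tilde u_A$, where components with different index sets are orthogonal for every $\omega$. Averaging out the $g_i$ with $i\notin A$ leaves $\sum_{A'\subseteq A}\tilde u_{A'}$.

Let $u_\mu$ be the component of $u$ with eigenvalue $\mu$, and put $q_\mu=e^{-2t\mu/m}$. Because $e^{-tL/m}$ commutes with the isometries $U_g$, the averaged function has squared norm $\sum_\mu\|u_\mu\|^2q_\mu^{m-|A|}$. Möbius inversion gives
$$\|\tilde u_A\|^2=\sum_\mu\|u_\mu\|^2(1-q_\mu)^{|A|}q_\mu^{m-|A|}.$$
Under these weights, $|A|$ converges as $m\to\infty$ to a mixture of Poisson variables with means at most $2t\lambda$. For $v$, the means are at least $2t(\lambda+\Delta)$.

Since $f$ does not depend on the $g_i$, we have $\mathbb E[f\tilde u\tilde v]=\sum_A\mathbb E[f\tilde u_A\tilde v_A]$. Split this sum at $\theta=2t\lambda+t\Delta$. By Cauchy–Schwarz, its absolute value is at most
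$$\Big(\sum_{|A|\ge\theta}\|\tilde u_A\|^2\Big)^{1/2}+\Big(\sum_{|A|<\theta}\|\tilde v_A\|^2\Big)^{1/2}.$$
By the Poisson Chernoff bounds, the limit of each sum is at most $\exp(-t\Delta^2/(4d))$. ∎

The second proposition gives the low eigenspaces coordinates indexed by short tuples.

**Proposition 2.** *For an integer $d\ge1$, the range of $P_d$ embeds isometrically and $G$-equivariantly in a direct sum of copies of $\mathbb R^{[n]^d}$.*

*Proof.* An irreducible representation of $G$ is given by one partition $\nu$ of $|B|$ for each block $B$. We use two standard facts.

- The sum of all transpositions of $B$ acts as the scalar $c(\nu)$, the sum of column index minus row index over the boxes of $\nu$ [4].
- The representation of shape $\nu$ has a nonzero vector fixed by the symmetric group on $\nu_1$ of the points (Young's rule [16]).

Now $c(\nu)\le\sum_i\binom{\nu_i}2\le|B|(\nu_1-1)/2$. So block $B$ contributes
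$$\frac2{|B|}\left(\binom{|B|}2-c(\nu)\right)\ge|B|-\nu_1$$
to the eigenvalue of $L$. An irreducible representation with eigenvalue at most $d$ therefore has a nonzero vector fixed by the stabilizer of some $d$-tuple. By Frobenius reciprocity it occurs in $\mathbb R^{[n]^d}$. By Schur's lemma the embedding can be scaled to be isometric. Apply this to an orthogonal decomposition of the range of $P_d$. ∎

## D Proof of Lemma 3 (Invariance of the Smoothed Backup)

Let $d=\lfloor k/8\rfloor$, and fix one embedding from Proposition 2 for both states. An operator on the range of $P_d$, extended by zero, becomes an array indexed by $\bar y,\bar z\in[n]^d$ whose entries are matrices.

**Definable Operators:** Consider a family $O_{\bar u}$ of such operators in each state, with $O(\log n)$ object parameters $\bar u$. Call it *definable* if its $(\bar y,\bar z)$ entry is a function of the type of $(\bar u,\bar y,\bar z)$, the same function in both states. Labels of histories are treated as fixed indices.

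Definable families are closed under linear combinations whose coefficients depend on the type of $\bar u$. By (iii), they are also closed under products and sums over parameters. These operations need $|Y|+3d+O(\log n)\le k$ variables. For the same reason, the trace of $O_{\bar u}$ depends only on the type of $\bar u$.

The type of a tuple determines its blocks and equalities, and hence its $G$-orbit. So a family is definable whenever it is the same in both states and satisfies $O_{g\bar u}=U_gO_{\bar u}U_g^{-1}$. On the range of $P_d$, this covers:

- the projections $\Pi_i$ and $P_\lambda$;
- the operators $P_dM_{w(\omega_y)}P_d$, for a fixed function $w$ and parameter $y$;
- the operators $U_{(yz)}$, taken to be zero when $y$ and $z$ lie in different blocks.

Since the type of $(\tau,y)$ determines $w_{\tau,y}$, the family $P_dM_{W_\tau}P_d$ is definable.

Write $S=\mathbb EU_g$, and let $\mathcal S(O)=\mathbb E\,U_gOU_g^{-1}$. This map does not increase operator norms, and $\mathcal S(M_f)=M_{Sf}$. It equals $e^{-t\mathcal L}$, where
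$$\mathcal L(O)=\sum_B\frac2{|B|}\sum_{\{y,z\}\subseteq B}\big(O-U_{(yz)}OU_{(yz)}\big).$$
The definable families with a given number of parameters form a finite-dimensional space preserved by $\mathcal L$. Hence $\mathcal S$ preserves definability.

**Simulating the Layers:** Let $i(l)$ be the length of the histories $\tau$ handled in layer $l$. Functions in that layer depend only on the first $i(l)$ steps of noise. Layer 1 consists of the $SW_\tau$. Each function in layer $l+1$ has the form
$$f=S\,\Pi_{i(l+1)}\,\Psi(f_1,f_2,\dots),$$
where the $f_j$ belong to layer $l$. The polynomial $\Psi$ has degree at most $2p$, and the absolute values of its coefficients sum to $O(N2^p)=n^{O(1)}$.

Put $\Delta=d/(2pD)$, $\lambda_l=2p\Delta(D-l)$ and $\bar P_l=\Pi_{i(l)}P_{\lambda_l}$. In layer 1 define $\hat f=\mathcal S(\bar P_1M_{W_\tau}\bar P_1)$. In later layers define
$$\hat f=\mathcal S\big(\bar P_{l+1}\,\Psi(\hat f_1,\hat f_2,\dots)\,\bar P_{l+1}\big),$$
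with factors in the order written in Section 3.1. All these families are definable.

Let $\eta_l$ be the largest value of $\|\hat f-\bar P_lM_f\bar P_l\|$ in layer $l$. Since $\bar P_l$ commutes with $G$, we have $\eta_1=0$. We claim that, as long as $2p\eta_l\le1$,
$$\eta_{l+1}\le n^{O(1)}(\eta_l+\zeta).\tag{6}$$

Consider a monomial with $q\le2p$ factors. Each $M_{f_j}$ has norm at most 1. Replacing every $\hat f_j$ by $\bar P_lM_{f_j}\bar P_l$ therefore changes the monomial by at most $(1+\eta_l)^q-1\le2q\eta_l$.

We next remove the inner projections. Apply the factors one at a time to a unit vector in the range of $\bar P_{l+1}$. After the $j$th factor, insert $P_{\lambda_{l+1}+j\Delta}$. By Lemma 2 and Proposition 1, each insertion changes the vector by at most $\zeta$, whether the factors are $M_{f_j}$ or $\bar P_lM_{f_j}\bar P_l$. With the insertions, the two computations coincide, because $\lambda_{l+1}+j\Delta\le\lambda_l$ and all vectors depend only on the first $i(l)$ steps. So the two products differ by at most $2q\zeta$ on this range.

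Finally, for every function $f$,
$$\mathcal S(\bar P_{l+1}M_f\bar P_{l+1})=\bar P_{l+1}M_{S\Pi_{i(l+1)}f}\,\bar P_{l+1}.$$
Summing over monomials proves (6).

We have $t\Delta^2/d=td/(4p^2D^2)=\Omega(C'\log^4n)$, whereas $n^{O(D)}=e^{O(\log^4n)}$. For large $C'$, induction using (6) gives $\eta_l\le n^{-4}$ in every layer.

In the last layer, $\bar P_D$ is the rank-one projection onto constants. Thus the trace of $\hat\Phi_a$ is within $n^{-4}$ of $\Phi_a$. The moves $a$ and $a'$ have the same template and type, so their traces are equal. ∎

## E Proof of Lemma 4 (Equivalence of the Two Starts)

We adapt the argument of [3]. For a vector $\theta$ of bits on the vertices of $H$, let $\Gamma(\theta)$ be the instance in which the moves at $(v,c)$ satisfy $\sum_e\alpha_e=c+\theta_v$. All these instances have the same objects, and $\Gamma(0)$ is the instance of Section 4. Fix any marking of the start positions by $at$.

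For a vector $z$ of bits on the edges, let $(\partial z)_v=\sum_{e\ni v}z_e$. Define a permutation $g_z$ that applies the gadget automorphism on each edge with $z_e=1$, adds $z$ to the assignment in each move $(v,\alpha)$, and fixes everything else. It is an isomorphism from $\Gamma(0)$ to $\Gamma(\partial z)$.

Give each object a *support*. This is $\{e\}$ in the gadget of $e$, the three edges at $v$ for a move $(v,\alpha)$, and empty otherwise. The map $g_z$ preserves supports, and its action on an object depends only on the restriction of $z$ to that object's support.

Fix a vertex $v_0$. Relate $(\Gamma(0),\bar u)$ to $(\Gamma(1_{v_0}),g_z\bar u)$ whenever $\partial z=1_{v_0}+1_v$ for some $v$ in the giant component left after deleting the supports of $\bar u$. We check the three conditions.

(i) The instances $\Gamma(\partial z)$ and $\Gamma(1_{v_0})$ differ only in atoms containing a move $(v,\alpha)$. No such move occurs in $g_z\bar u$, since otherwise $v$ would be isolated.

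(ii) Deleting entries can only enlarge the giant component, and reordering does not change it.

(iii) Let $|\bar u|<k$. For each possible support $X$, deleting $X$ as well leaves a giant component inside the current one. Choose a path to it from $v$ within the current component, and add this path to $z$ to obtain $z_X$. The path avoids the supports of $\bar u$, so $g_{z_X}\bar u=g_z\bar u$. Mapping the objects of support $X$ by $g_{z_X}$, for every $X$, gives the required bijection.

The relation is therefore contained in $\equiv_k$. With $z=0$ and $v=v_0$, it relates every tuple of start positions and start moves to itself.

Finally, flip the claimed bit at every tree node on the path from the root to $v_0$, in positions and in tree moves. Also exchange the two start positions and their moves. This is an isomorphism from $\Gamma(1_{v_0})$ to $\Gamma(0)$ with the marks on $o_0$ and $o_1$ exchanged. Marking only $o_0$ gives $s_0\equiv_ks_1$. Marking both gives the equivalence of the two first actions in $s_{01}$. ∎
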